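\documentclass[oneside,reqno,11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremst}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sca}[2]{\langle #1 | #2\rangle}

\begin{document}

\title[Independence of Monge embeddings]{Independence of Monge embeddings\\
and rigidity of Laguerre diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
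The Monge embedding represents a probability measure on a convex body of
$\R^d$ by the optimal transport map from a reference density $\rho$, and so
defines a Hilbertian distance $\W_{2,\rho}$. For log-concave $\rho$ it is known
that $\W_2\le \W_{2,\rho}\le C\W_2^{1/3}$. We prove that for $d\ge2$ these
inequalities are, up to constants, the only relations between $\W_2$ and the
distances defined by different references. Given finitely many references, no
two of them homothetic, all these distances can be prescribed independently
within this range, in any open set of measures. In particular, a change of
reference is either an isometry or nowhere better than $\frac13$-Hölder. The
proof rests on a rigidity theorem: the adjacency graphs of Laguerre diagrams
determine the source density up to homothety.
\end{abstract}

\maketitle

\section{Introduction}

A common way to apply linear methods to point clouds or images is to replace
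each of them by the optimal transport map that produces it from a reference
density \cite{WSBOR}. Mérigot, Delalande and Chazal \cite{MDC} justified this
procedure when the reference is uniform on a convex body: the distance between
the maps is bi-Hölder equivalent to the Wasserstein distance, with an exponent
that does not depend on the dimension. The reference is left to the user, and
their theorem implies that any two such choices give bi-Hölder equivalent
geometries. One may hope for much more, since both geometries are flat and the
comparison goes through a curved one. One may also hope to improve the exponent
by choosing the reference well, by combining several references, or by staying
close to a given measure. We construct examples that rule out all of these
improvements.

\subsection{References and Monge maps}
Let $\Y\subset\R^d$ be compact and convex with nonempty interior. The set
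$\Prob(\Y)$ of probability measures on $\Y$ carries the topology of the
Wasserstein distance $\W_2$, which is that of weak convergence.

\begin{definition}[Reference]
A \emph{reference} is a probability density $\rho$ that is positive and locally
Lipschitz on an open convex set $\Omega_\rho\subseteq\R^d$ and vanishes
elsewhere. Two references $\rho,\sigma$ are \emph{homothetic} if
$\rho=H_\#\sigma$ for a \emph{homothety} $H(x)=\lambda x+x_0$, $\lambda>0$.
\end{definition}

Every log-concave density is a reference. By the theorem of Brenier and McCann
\cite{Brenier,McCann}, for each $\mu\in\Prob(\Y)$ there is a $\rho$-a.e.\
unique gradient of a convex function, denoted $T^\rho_\mu$, that pushes $\rho$
onto $\mu$. It is the optimal map for the quadratic cost when $\rho$ has a
finite second moment.

\begin{definition}[Monge embedding, \cite{MDC}]
The \emph{Monge embedding} with reference $\rho$ is the map
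$\mu\mapsto T^\rho_\mu\in L^2(\rho,\R^d)$. It induces the distance
\[
\W_{2,\rho}(\mu,\nu)=\|T^\rho_\mu-T^\rho_\nu\|_{L^2(\rho)}.
\]
\end{definition}

Homothetic references induce the same distance, because
$T^{H_\#\rho}_\mu=T^\rho_\mu\circ H^{-1}$. If $d=1$, every reference induces
$\W_2$. \emph{We assume from now on that $d\ge2$.}

\subsection{Contributions}
The exponent $\frac2{15}$ of \cite{MDC} was raised to $\frac16$ in \cite{DM}
and, after further progress, to $\frac13$ in \cite{OAI}. With the extensions in
\cite{LM,Ruan,WW}, one now has
\begin{equation}\label{eq:known}
\W_2(\mu,\nu)\le \W_{2,\rho}(\mu,\nu)\le C\,\W_2(\mu,\nu)^{1/3}
\end{equation}
for every log-concave $\rho$. Our main result is a converse to \eqref{eq:known}
for any number of references at once.

\begin{theoremst}[Theorem~\ref{th:main}]
Let $\rho_1,\dots,\rho_k$ be pairwise non-homothetic references, let
$\U\subseteq\Prob(\Y)$ be open and nonempty, and let $\kappa>1$. There is $c>0$
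such that, for all $\eps>0$ and
$t_1,\dots,t_k\in[\kappa\eps,\,c\,\eps^{1/3}]$, some finitely supported
$\mu,\nu\in\U$ satisfy
\[
\W_2(\mu,\nu)=\eps,\qquad \W_{2,\rho_j}(\mu,\nu)=t_j\quad(1\le j\le k).
\]
\end{theoremst}

For log-concave references, this determines the joint range of the $k+1$
distances up to constants. The earlier lower bounds that we know of concern a
single reference, chosen for the purpose. Exponents above $\frac12$ are
excluded in \cite{Gigli,MDC}. Exponents above $\frac13$ are excluded for a
non-convex source in \cite{Letrouit}, for the cube in \cite{OAI}, and for the
Gaussian in \cite{Ruan}.

The closest of these works is \cite{OAI}, from which we take the source of the
exponent $\frac13$: a light atom placed between two heavy ones has a thin cell,
which is very sensitive to a tilt. Our task is to produce this instability for
one given reference while hiding it from all the others. These may differ from
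the first very slightly, and each in a different small region. The main tool,
Theorem~\ref{th:rigid}, shows that any such difference can be detected at any
chosen interior facet of a Laguerre diagram.

\begin{remark}[Geometric interpretation]
In the Riemannian picture recalled in \cite{MDC}, the Monge embedding is the
logarithmic chart at $\rho$. On a Riemannian manifold, two logarithmic charts
differ by a smooth map. On $\Prob(\Y)$, the transition between the charts of
two non-homothetic log-concave references has Hölder exponent exactly $\frac13$
on every open set, however close the references are
(Corollary~\ref{cor:two}).
\end{remark}

\begin{remark}[Several references]
Taking every $t_j=c\,\eps^{1/3}$ shows that neither an average nor the minimum
of the $\W_{2,\rho_j}$ has a better exponent than each of them. Taking
$t_j=\kappa\eps$ for $j<k$ shows that $k-1$ references can reproduce
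$\W_2(\mu,\nu)$ to within one percent while the last one is as far off as
\eqref{eq:known} allows, up to a constant.
\end{remark}

\subsection{Related work in statistics and learning}
Applications choose the reference in many ways. It is a mean image in
\cite{WSBOR} and a spherically symmetric law on the unit ball for the
multivariate quantiles of \cite{CGHH}. The experiments of \cite{HS} find that a
barycenter of the data gives much less distortion than one of the data
measures. Several references are used together in \cite{MCAM} to aggregate
features, and in \cite{KKCM} to separate classes of measures. Our theorem
describes how far such choices can disagree in the worst case.

\section{Known properties of the Monge embedding}

\subsection{Assumptions and notations}\label{sec:not}
A measure in $\Prob(\Y)$ is called \emph{discrete} if it is supported on
finitely many interior points of $\Y$. We write $\W_\infty(\mu,\mu')<\eta$ if
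some coupling moves all the mass by less than $\eta$.

Fix a reference $\rho$, with $\Omega=\Omega_\rho$, and $\mu\in\Prob(\Y)$. Let
$\phi$ be the convex potential of $T^\rho_\mu$ on $\Omega$, normalized to
vanish at a fixed point. The \emph{cell} of an arbitrary point $y\in\R^d$ is
\[
V_y=\{x\in\Omega\mid y\in\partial\phi(x)\}.
\]
This is the convex set of minimizers of $\phi-\sca{\cdot}{y}$ in $\Omega$. If
it is nonempty, $\ell_y$ denotes the affine function on $\R^d$ with slope $y$
that supports $\phi$. We add the reference as a superscript when needed.

Suppose that $\mu$ is discrete. Then $\phi=\max_y\ell_y$, where $y$ ranges over
the atoms, and the cells of the atoms are the usual Laguerre cells. An atom $y$
is \emph{active} at the points of $V_y$, and $\rho[y]$ is the restriction of
$\rho$ to $V_y$. The functions $\ell_y$ of three atoms can only agree on a set
of codimension at least two. Otherwise the atoms would be collinear and the
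middle one would have a negligible cell.

\begin{definition}[Adjacency]
Two atoms $a,b$ are \emph{$\rho$-adjacent} if there is a point of $\Omega$ at
which the active atoms are exactly $a$ and $b$. Their \emph{facet} is
$V_a\cap V_b$.
\end{definition}

A facet has dimension $d-1$, and only $a$ and $b$ are active on its relative
interior. If $B\subseteq\Omega$ is open and convex, any two atoms whose cells
have positive mass in $B$ are joined by a chain of adjacencies occurring in
$B$, as one sees by following a generic segment. In particular, the adjacency
graph is connected.

\subsection{Elementary properties}
The next three lemmas are standard. They are proved in the appendix in the form
that we need.

\begin{lemma}\label{lem:cont}
Let $\mu_n\to\mu$ in $\Prob(\Y)$ and $y_n\to y$. Then
$T^\rho_{\mu_n}\to T^\rho_\mu$ in $L^2(\rho)$. Moreover, with a superscript $n$
for the objects attached to $\mu_n$:
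\begin{enumerate}
\item[(i)] A compact subset of $\Omega$ that misses $V_y$ misses $V^n_{y_n}$
for large $n$.
\item[(ii)] If $V_y$ is nonempty and compact, then for large $n$ the cell
$V^n_{y_n}$ is nonempty, compact, and contained in any given neighborhood of
$V_y$.
\item[(iii)] We have $\ell^n_{y_n}\to\ell_y$ in the situation of {\rm(ii)}, and
also if $\inf_n\mu_n(\{y_n\})>0$.
\end{enumerate}
\end{lemma}

To \emph{split} an atom $y$ in a direction $\omega\ne0$ means to replace it by
two atoms $y^\pm=y\pm\tau\omega$ with fixed masses $m^\pm>0$ of sum
$\mu(\{y\})$. Here $\tau>0$ is a small parameter.

\begin{lemma}\label{lem:split}
Let $\mu$ be discrete.
\begin{enumerate}
\item[(i)] Split an atom $y$, and possibly others. As $\tau\to0$, the
hyperplane $\{\ell_{y^+}=\ell_{y^-}\}$ converges to $\{\sca{\omega}{x}=s\}$,
where $s$ is the unique number with $\rho[y](\sca{\omega}{x}\le s)=m^-$. The
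atoms $y^\pm$ are adjacent for small $\tau$.
\item[(ii)] If $a,b$ are adjacent and $\eta$ is small enough, every discrete
$\mu'$ with $\W_\infty(\mu,\mu')<\eta$ has adjacent atoms $a',b'$ with
$|a'-a|<\eta$ and $|b'-b|<\eta$.
\end{enumerate}
\end{lemma}

The third lemma is a version of an estimate of Bansil and Kitagawa \cite{BK}.

\begin{lemma}\label{lem:BK}
Let $T$ and $T'$ be the gradients of two maxima of affine functions with the
same $N$ distinct slopes. Then
$\rho(T\ne T')\le N\|T_\#\rho-T'_\#\rho\|_{\mathrm{TV}}$.
\end{lemma}

\subsection{Hölder continuity for a single reference}
The following result is used only to show that our examples are optimal.

\begin{theorem}[\cite{WW}; see also \cite{OAI,LM,Ruan}]\label{th:known}
If $\rho$ is log-concave, then \eqref{eq:known} holds for all
$\mu,\nu\in\Prob(\Y)$, with $C$ depending only on $\rho$ and $\Y$.
\end{theorem}

\section{Independence of the Monge embeddings}

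This section proves the main theorem, in the following form.

\begin{theorem}[Independence]\label{th:main}
Let $\rho_1,\dots,\rho_k$ be pairwise non-homothetic references, let
$\U\subseteq\Prob(\Y)$ be open and nonempty, and let $\kappa>1$. There are
$c>0$ and $N\ge1$ with the following property. Whenever $\eps>0$ and
$\kappa\eps\le t_j\le c\,\eps^{1/3}$ for all $j$, there are discrete
$\mu,\nu\in\U$ with at most $N$ atoms such that $\W_2(\mu,\nu)=\eps$ and
$\W_{2,\rho_j}(\mu,\nu)=t_j$ for all $j$.
\end{theorem}

The hypothesis on the references enters only through the next statement.

\begin{theorem}[Rigidity of Laguerre diagrams]\label{th:rigid}
Let $\sigma,\rho$ be non-homothetic references. Let $\mu$ be discrete, with
$\sigma$-adjacent atoms $a,b$ whose cells are compact for both references. For
every $\eta>0$ there is a discrete $\mu'$ with atoms $a',b'$ such that
\begin{equation}\label{eq:adm}
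\W_\infty(\mu,\mu')<\eta,\quad |a'-a|<\eta,\quad |b'-b|<\eta,\quad
a',b'\text{ are $\sigma$-adjacent},
\end{equation}
and such that the $\rho$-cells of $a'$ and $b'$ are disjoint.
\end{theorem}

Two consequences of Theorem~\ref{th:main} are derived in the appendix.

\begin{corollary}[Change of reference]\label{cor:two}
Let $\rho,\sigma$ be log-concave and not homothetic. Then
$\W_{2,\sigma}\le C\,\W_{2,\rho}^{1/3}$ on $\Prob(\Y)$, and for every nonempty
open set $\U$,
\[
\limsup_{\substack{\mu\ne\nu\in\U\\ \W_{2,\rho}(\mu,\nu)\to0}}
\frac{\W_{2,\sigma}(\mu,\nu)}{\W_{2,\rho}(\mu,\nu)^{1/3}}>0 .
\]
\end{corollary}

\begin{corollary}[Generic measures]\label{cor:gen}
Let $(\rho_j)_{j\ge1}$ be pairwise non-homothetic references. Every $\mu$ in a
dense $G_\delta$ subset of $\Prob(\Y)$ has the following property. For any
exponents $\alpha_j\in[\frac13,1]$, there are measures $\nu_n\ne\mu$ converging
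to $\mu$ such that, for each $j$,
\[
\W_{2,\rho_j}(\mu,\nu_n)=\W_2(\mu,\nu_n)^{\alpha_j+o(1)}.
\]
\end{corollary}

\begin{remark}[Regular targets]
Better exponents hold when one or both targets are regular
\cite{Gigli,MDC,CDK}. Theorem~\ref{th:main} shows that such estimates never
extend to all pairs in a Wasserstein ball.
\end{remark}

The proof of Theorem~\ref{th:main} has three stages. We first prove
Theorem~\ref{th:rigid}. We then use it to build, for each $j$, two crossing
segments, one joining $\rho_j$-adjacent atoms and the other joining atoms that
are adjacent for all the remaining references. Finally, we put a light atom at
the crossing and split it along the second segment.

\subsection{Measures seen from a facet}
We need a uniqueness result of the kind familiar in tomography with limited
data \cite{HSSW}. Points are written $x=(x_1,x')\in\R\times\R^{d-1}$.

\begin{lemma}\label{lem:tomo}
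Let $\alpha,\beta$ be finite measures on an open half-space with boundary
$\Pi$, and let $U$ be a nonempty relatively open subset of $\Pi$. Suppose that
$\alpha$ and $\beta$ agree on every closed half-space whose boundary meets $U$
and differs from $\Pi$. Then $\alpha=\beta$.
\end{lemma}

\begin{proof}
Let the half-space be $\{x_1>0\}$, and use the coordinates $u=x'/x_1$ and
$v=1/x_1>0$ on it. Fix $\theta\in\R^{d-1}\setminus\{0\}$. For $(0,q')\in U$ and
$t\in\R$, the inequality $\sca{\theta}{u-vq'}\le t$ is equivalent to
$\sca{\theta}{x'-q'}\le tx_1$. Hence $\sca{\theta}{u-vq'}$ has the same
distribution under $\alpha$ and $\beta$, and
\[
G(s)=\int e^{i\sca{\theta}{u}+isv}\,\dd(\alpha-\beta)
\]
vanishes on a real interval. Since $v>0$, the function $G$ is holomorphic on
$\{\operatorname{Im}s>0\}$ and continuous up to the real axis. By Schwarz
reflection it vanishes identically. So the Fourier transform of $\alpha-\beta$
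in the coordinates $(u,v)$ vanishes for $\theta\ne0$, and everywhere by
continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rigid} (Rigidity of Laguerre diagrams)}
Call a triple $(\mu',a',b')$ \emph{admissible} if it satisfies \eqref{eq:adm}.
By Lemma~\ref{lem:cont}(ii), we may decrease $\eta$ so that the cells of $a'$
and $b'$ are always compact for both references. Assume that
\begin{equation}\label{eq:meet}
\text{in every admissible triple, the $\rho$-cells of $a'$ and $b'$ meet.}
\end{equation}
We will deduce that $\sigma$ and $\rho$ are homothetic. To lighten the
notation, $(\mu,a,b)$ now denotes an arbitrary admissible triple.

\medskip\noindent
\emph{Step 1. There is a homothety $H$ with $H_\#\sigma[a]=\rho[a]$ and
$H_\#\sigma[b]=\rho[b]$.}

Choose coordinates in which $b-a$ is a positive multiple of $e_1$. Translate
each reference so that $\{\ell_a=\ell_b\}=\{x_1=0\}$ for both. Then
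$V_a\subseteq\{x_1\le0\}$. Let $F^\sigma$ and $F^\rho$ be the sets
$V_a\cap V_b=V_a\cap\{x_1=0\}$ for the two references.

Fix $\theta\in\R^{d-1}\setminus\{0\}$ and put $\omega_t=(t,\theta)$. Let $I$ be
the open interval of values taken by $\sca{\theta}{x'}$ on the relative
interior of $F^\sigma$. For $s\in I$, the hyperplane $\{\sca{\omega_t}{x}=s\}$
cuts the interiors of $V^\sigma_a$ and $V^\sigma_b$. So for $y\in\{a,b\}$ the
equation
\[
\rho[y]\big(\sca{\omega_t}{x}\le h_y(t,s)\big)
=\sigma[y]\big(\sca{\omega_t}{x}\le s\big)
\]
defines a number $h_y(t,s)$, which is continuous in $s$. We claim that
\begin{equation}\label{eq:h}
h_a(t,s)=h_b(t',s)\qquad\text{for all }t,t'\in\R,\ s\in I.
\end{equation}

Suppose that $h_a(t,s)<h_b(t',s)$. Choose $s_b<s<s_a$ in $I$ such that
$h_a(t,s_a)<h_b(t',s_b)$. Split $a$ in the direction $\omega_t$ and $b$ in the
direction $\omega_{t'}$, with masses for which the limiting hyperplanes of
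Lemma~\ref{lem:split}(i) for $\sigma$ are at the levels $s_a$ and $s_b$. Take a
relative interior point of $F^\sigma$ with $\sca{\theta}{x'}=s$. For small
$\tau$, only $a^-$ and $b^+$ can be active for $\sigma$ in a fixed ball around
this point, and $\{\ell_{a^-}=\ell_{b^+}\}$ converges to $\{x_1=0\}$. Thus
$a^-,b^+$ are $\sigma$-adjacent and give an admissible triple. By
\eqref{eq:meet}, their $\rho$-cells have a common point. By
Lemmas~\ref{lem:cont}(ii) and~\ref{lem:split}(i), these points accumulate as
$\tau\to0$ at some $x\in F^\rho$ with
\[
h_b(t',s_b)\le\sca{\theta}{x'}\le h_a(t,s_a),
\]
a contradiction. The case $h_a(t,s)>h_b(t',s)$ is treated in the same way, with
$s_a<s<s_b$ and the atoms $a^+,b^-$. This proves \eqref{eq:h}. We denote the
common value by $h(s)$.

We now tilt the hyperplane towards the facet. For $t>0$, the part of
$V^\sigma_a$ where $\sca{\omega_t}{x}>s$ is given by
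$0\le-x_1<(\sca{\theta}{x'}-s)/t$. The cell is a compact polytope on which the
density is continuous, so
\[
\lim_{t\to+\infty}t\,\sigma[a]\big(\sca{\omega_t}{x}>s\big)
=\int_{F^\sigma}\big(\sca{\theta}{x'}-s\big)_+\,\sigma\,\dd x'.
\]
The complementary half-space gives the negative part as $t\to-\infty$. The same
limits hold for $\rho$ at the level $h(s)$, which does not depend on $t$. Hence
\begin{equation}\label{eq:pm}
\int_{F^\sigma}\big(\sca{\theta}{x'}-s\big)_\pm\,\sigma\,\dd x'
=\int_{F^\rho}\big(\sca{\theta}{x'}-h(s)\big)_\pm\,\rho\,\dd x' .
\end{equation}
The left-hand sides are positive, so both
$A_\sigma=\int_{F^\sigma}\sigma\,\dd x'$ and
$A_\rho=\int_{F^\rho}\rho\,\dd x'$ are positive. Translate the references
parallel to $\{x_1=0\}$ so that the weighted centroids of $F^\sigma$ and
$F^\rho$ are at the origin. Subtracting the two identities \eqref{eq:pm} then
gives $h(s)=\lambda s$, where $\lambda=A_\sigma/A_\rho$ does not depend on
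$\theta$.

Let $H(x)=\lambda x$. For $y\in\{a,b\}$, we have shown that $H_\#\sigma[y]$ and
$\rho[y]$ satisfy the hypothesis of Lemma~\ref{lem:tomo}, with $U$ the relative
interior of $H(F^\sigma)$. They are therefore equal.

We return to the original coordinates. Note that $H$ is determined by the means
and variances of $\sigma[a]$ and $\rho[a]$, and depends continuously on them.

\medskip\noindent
\emph{Step 2. The same homothety matches all the cells.}

We prove the following by induction on $n$, for all admissible triples at once.
If $y_0,\dots,y_n$ is a path of distinct atoms in the $\sigma$-adjacency graph,
of which exactly $y_0$ belongs to $\{a,b\}$, then $H_\#\sigma[y_n]=\rho[y_n]$.
The case $n=0$ is Step~1.

For $n\ge1$, write $y=y_{n-1}$ and $z=y_n$. Let $q$ be a relative interior
point of their $\sigma$-facet, and let $\omega$ be a vector not parallel to
$z-y$. Split $z$ in the direction $\omega$, with
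\[
m^-=\sigma[z]\big(\sca{\omega}{x-q}\le0\big),
\]
and call the result $\mu_\tau$. For small $\tau$, the triple $(\mu_\tau,a,b)$
is admissible and $y_0,\dots,y_{n-1}$ is still a path, by
Lemma~\ref{lem:split}(ii). By the induction hypothesis, the homothety $H_\tau$
of this triple maps the closure of the $\sigma$-cell of $y$ for $\mu_\tau$ onto
the closure of its $\rho$-cell. By Lemma~\ref{lem:cont}, the restrictions of
the references to the cell of $a$ converge in total variation, with uniformly
bounded supports. Hence $H_\tau\to H$.

The splitting creates a corner in the cell of $y$. Indeed, near $q$ only $y$
and $z^\pm$ can be active for $\sigma$. The hyperplanes
$\{\ell_y=\ell_{z^+}\}$ and $\{\ell_{z^+}=\ell_{z^-}\}$ converge to two
transverse hyperplanes through $q$, so they share a point $q_\tau\to q$. Near
$q_\tau$, the $\sigma$-cell of $y$ is the wedge
\[
\{x\mid\sca{x-q_\tau}{z^+-y}\le0,\ \sca{x-q_\tau}{z^--y}\le0\}.
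\]
The boundary of the $\rho$-cell of $y$ therefore contains two flat pieces of
dimension $d-1$, with normals $z^\pm-y$, that meet at $p_\tau=H_\tau(q_\tau)$.

This boundary is covered by $\partial\Omega_\rho$ and the hyperplanes
$\{\ell^\rho_y=\ell^\rho_w\}$, where $w\ne y$ is an atom. Only countably many
hyperplanes meet $\partial\Omega_\rho$ in a set of positive $(d-1)$-measure.
After discarding countably many values of $\tau$, the vectors $z^\pm-y$ are
normal to none of these, and are not parallel to $w-y$ for any atom
$w\notin\{y,z^+,z^-\}$. The two flat pieces must then lie in the hyperplanes
$\{\ell^\rho_y=\ell^\rho_{z^\pm}\}$, so that
\[
\ell^\rho_y(p_\tau)=\ell^\rho_{z^+}(p_\tau)=\ell^\rho_{z^-}(p_\tau).
\]
Let $\tau\to0$, so that $p_\tau\to H(q)$. By Lemma~\ref{lem:cont}(iii), the
first equality shows that for $\mu$ the hyperplane
$\{\ell^\rho_y=\ell^\rho_z\}$ contains $H(q)$. Thus $\rho[z]$ and
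$H_\#\sigma[z]$ are both carried by $\{\sca{x-H(q)}{z-y}>0\}$. By
Lemma~\ref{lem:split}(i), the second equality shows that both give mass $m^-$
to $\{\sca{\omega}{x-H(q)}\le0\}$. Since $q$ and $\omega$ were arbitrary,
Lemma~\ref{lem:tomo} gives $H_\#\sigma[z]=\rho[z]$. This completes the
induction.

The adjacency graph is connected, so every atom is reached by such a path.
Summing over the atoms gives $H_\#\sigma=\rho$, contrary to the hypothesis.
Hence \eqref{eq:meet} is false. \qed

\subsection{From rigidity to crossing segments}

\begin{proposition}\label{prop:cross}
Under the assumptions of Theorem~\ref{th:main}, there is a discrete
$\mu_0\in\U$ with atoms $a_j,b_j,c_j,c'_j$, $1\le j\le k$, such that:
\begin{enumerate}
\item[(i)] $a_j,b_j$ are $\rho_j$-adjacent, $c_j,c'_j$ are $\rho_i$-adjacent
for every $i\ne j$, and all these facets are compact;
\item[(ii)] the open segments $(a_j,b_j)$ and $(c_j,c'_j)$ are not parallel and
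meet at a point $z_j$;
\item[(iii)] the lines spanned by these two segments contain no further atom,
and no $z_l$ with $l\ne j$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1. Localization.}
Take an absolutely continuous $\bar\mu\in\U$. For $\bar\mu$-a.e.\ $y$ and each
reference, $y$ is the gradient of the potential at some point. This point is
the whole cell of $y$, because the Legendre transform of the potential is
differentiable a.e.\ on its domain. Choose $k$ distinct such points $y$ in the
interior of $\Y$. For each reference, their cells are $k$ distinct points. By
Lemma~\ref{lem:cont}(ii), after replacing $\U$ by a smaller neighborhood of
$\bar\mu$, there are open balls $B_j\subset\Y$ and $O_{ij}$ such that
\begin{equation}\label{eq:loc}
\emptyset\ne V^{\rho_i}_y\subset O_{ij}
\qquad\text{for every measure in $\U$ and every }y\in B_j,
\end{equation}
where $O_{i1},\dots,O_{ik}$ have disjoint closures contained in
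$\Omega_{\rho_i}$. These cells are compact. All the perturbations below are
taken small enough to stay in $\U$, and the points with index $j$ stay in
$B_j$.

\emph{Step 2. The atoms $a_j,b_j$.}
Take a discrete measure in $\U$ with an atom in each $B_j$, and split these
atoms. This gives $\rho_j$-adjacent atoms $a_j,b_j\in B_j$. For each ordered
pair $i\ne j$ in turn, apply Theorem~\ref{th:rigid} to $a_j,b_j$ with
$\sigma=\rho_j$ and $\rho=\rho_i$. Replace $a_j,b_j$ by the atoms it provides,
and replace each other pair $a_l,b_l$ by a nearby $\rho_l$-adjacent pair, using
Lemma~\ref{lem:split}(ii). If $\eta$ is small, the cells that were made
disjoint at earlier turns stay disjoint, by Lemma~\ref{lem:cont}(ii). We end
with a discrete $\mu$ for which
\begin{equation}\label{eq:private}
a_j,b_j\text{ are $\rho_j$-adjacent and have disjoint $\rho_i$-cells for all }
i\ne j.
\end{equation}
By the same two lemmas, \eqref{eq:private} survives small displacements of the
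atoms. We may therefore assume that any $d+1$ or fewer atoms are affinely
independent.

\emph{Step 3. The atoms $c_j,c'_j$.}
Let $S_j$ be the union of the convex hulls of all sets of at most $d$ atoms
that do not contain both $a_j$ and $b_j$. By affine independence, $S_j$ meets
the line through $a_j,b_j$ in finitely many points. Choose generic points
$z_j\in(a_j,b_j)\setminus S_j$, then generic unit vectors $f_j$, and then a
small $r>0$. Set $c_j=z_j-rf_j$ and $c'_j=z_j+rf_j$. Then
$[c_j,c'_j]\subset B_j\setminus S_j$, and (ii) and (iii) hold for
\[
\mu_0=(1-2k\tau)\mu+\tau\sum_j(\delta_{c_j}+\delta_{c'_j}).
\]
We check (i) for small $\tau>0$. As $\tau\to0$, the functions $\ell_y$ of the
old atoms converge to those of $\mu$. Near a relative interior point of the
$\rho_j$-facet of $a_j,b_j$ for $\mu$, all subgradients lie in $[a_j,b_j]$. By
Lemma~\ref{lem:cont}(i), no new atom is active there. So $a_j,b_j$ remain
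$\rho_j$-adjacent.

Now fix $i\ne j$ and consider the $\rho_i$-diagram of $\mu_0$. Let $\hat\phi$
be the maximum of the functions $\ell_y$ over the old atoms only. It is the
potential of a measure $\hat\mu$ with the same atoms as $\mu$, and
$\hat\mu\to\mu$ as $\tau\to0$. Thus its cells $\hat V_y$ satisfy
\eqref{eq:loc}, and $\hat V_{a_j}\cap\hat V_{b_j}=\emptyset$.

We claim that $\hat V_y$ is a single point for each $y\in[c_j,c'_j]$. Otherwise
it contains a segment, on which $\hat\phi$ is affine. The atoms active at the
midpoint of this segment lie in a hyperplane orthogonal to it, so there are at
most $d$ of them. They do not include both $a_j$ and $b_j$, and $y$ is in their
convex hull. This contradicts $y\notin S_j$.

The point $\hat V_y$ depends continuously on $y$ by Lemma~\ref{lem:cont}(ii).
It is an intersection of cells of atoms, so it takes finitely many values.
Hence it is a constant $p\in O_{ij}$. The concave functions
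$\ell_{c_j}-\hat\phi$ and $\ell_{c'_j}-\hat\phi$ thus both attain their maximum
at $p$. These maxima are positive, since both atoms have positive mass.

Suppose by symmetry that $\ell_{c_j}(p)\ge\ell_{c'_j}(p)$, and take a point $x$
where only $c'_j$ is active for $\mu_0$. On the segment $[p,x]\subset O_{ij}$
we have $\ell_{c'_j}>\hat\phi$, and at some point of this segment
$\ell_{c_j}=\ell_{c'_j}$. By \eqref{eq:loc}, no atom of $B_l$ with $l\ne j$ is
active in $O_{ij}$. So the active atoms at that point are exactly $c_j$ and
$c'_j$. Finally, the facets are compact by \eqref{eq:loc}.
\end{proof}

\subsection{Splitting a light atom}
Fix a reference $\rho$ and a discrete measure $\mu_0$ with adjacent atoms $a,b$
whose facet $F$ is compact. Assume that the line $L$ through $a,b$ contains no
other atom. Fix also $z\in(a,b)$, a unit vector $f$, an integer $n$ and a
compact set $E\subset\operatorname{int}\Y\setminus L$. We compare the
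probability measures
\[
\mu=\xi+m\delta_z,\qquad
\nu=\xi+\tfrac m2(\delta_{z^+}+\delta_{z^-}),\qquad z^\pm=z\pm mf,
\]
where $\xi$ is a multiple of $\mu_0$ plus at most $n$ extra atoms in $E$. The
constants implied by $\lesssim$ and $\asymp$ depend only on the fixed data.

\begin{proposition}\label{prop:plate}
If $m>0$ and the masses of the extra atoms are small enough, then
\[
\W_{2,\rho}(\mu,\nu)^2\asymp m\quad\text{if $f$ is not parallel to $L$},
\qquad
\W_{2,\rho}(\mu,\nu)^2\lesssim m^3\quad\text{if it is.}
\]
\end{proposition}

\begin{proof}
Choose coordinates in which $b-a$ is a positive multiple of $e_1$. Write
$\ell_y$ and $\ell'_y$ for the affine functions of $\mu$ and $\nu$, and $D$ for
the cell of $z$ for $\mu$. The cell of $z$ for $\mu_0$ is $F$. By
Lemma~\ref{lem:cont}(ii), $D$ lies in a fixed compact convex subset of
$\Omega$, on which $\rho$ is Lipschitz and bounded below. Being compact in
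$\Omega$, it is the whole polyhedron
\begin{equation}\label{eq:D}
D=\{|x_1-t|\le w\}\cap\bigcap_{y\ne a,b,z}\{\ell_z\ge\ell_y\},
\end{equation}
where the first set is the slab $\{\ell_z\ge\max(\ell_a,\ell_b)\}$. By
Lemma~\ref{lem:cont}(iii), this slab shrinks to the hyperplane of $F$ as the
small masses tend to zero.

Fix a small closed cylinder $Z=J\times B'$ centered at a relative interior
point of $F$, with $J$ an interval and $B'$ a ball of $\R^{d-1}$. By
Lemma~\ref{lem:cont}(i), the only atoms that can be active in $Z$ are $a,b,z$
for $\mu$, and $a,b,z^\pm$ for $\nu$. In particular,
$D\supseteq[t-w,t+w]\times B'$. Since $\rho(D)=m$, we get $w\asymp m$.

\medskip\noindent
\emph{The transverse case.}
The two measures differ by $O(m)$ in total variation. We may add the slopes
$z^\pm$ to the first potential and $z$ to the second, with intercepts so low
that they are never active. Lemma~\ref{lem:BK} then gives the upper bound.

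For the lower bound, note that $\{\ell'_a=\ell'_{z^\pm}\}$ is the graph
$x_1=\gamma_\pm(x')$ of an affine function with $|\nabla\gamma_\pm|\asymp m$.
So there is a constant $\beta>0$ such that $\beta m\le w$ and such that
\[
|\gamma_+(x')-(t-w)|\ge\beta m
\quad\text{and}\quad
|\gamma_-(x')-(t-w)|\ge\beta m
\]
for at least half of the points $x'\in B'$, in measure. Above such a point,
consider the segment $|x_1-(t-w)|<\beta m$. The map $T^\rho_\mu$ equals $a$ on
its lower half and $z$ on its upper half. Neither of the functions
$\ell'_a-\ell'_{z^\pm}$ vanishes on the segment. Hence, for $\nu$, either $a$
is nowhere active on it, or both $z^\pm$ are nowhere active on it. In each case
$|T^\rho_\mu-T^\rho_\nu|\gtrsim1$ on one half of the segment. Integration in
$x'$ gives $\W_{2,\rho}(\mu,\nu)^2\gtrsim m$.

\medskip\noindent
\emph{The parallel case.}
We may take $f=e_1$. Every atom $y\ne a,b,z$ of $\mu$ is at distance $\gtrsim1$
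from $L$, so
\begin{equation}\label{eq:trans}
|\nabla_{x'}(\ell_z-\ell_y)|\gtrsim1 .
\end{equation}
By \eqref{eq:D} and \eqref{eq:trans}, any two of the slices $D\cap\{x_1=r\}$
with $|r-t|\le w$, viewed in $\R^{d-1}$, differ by a set of measure $O(w)$.
Since $\rho$ is Lipschitz, its integrals over these slices differ by $O(w)$,
and they are bounded below. The hyperplane $\{x_1=t+s\}$ that bisects the mass
of $D$ therefore satisfies $|s|\lesssim w^2\lesssim m^2$.

In the potential of $\mu$, replace $\ell_z$ by
\[
g(x)=\ell_z(x)+m\big(|x_1-t-s|-w-|s|\big),
\]
which is the maximum of two affine functions with slopes $z^\pm$. Let $T$ be
the gradient of the new potential. On the slab, $0\le\ell_z-g\le2mw$. Outside
the slab, $g\le\max(\ell_a,\ell_b)$, provided that $m\le\min(|a-z|,|b-z|)$. So
$T=T^\rho_\mu$ a.e.\ outside $D$.

Inside $D$, the map $T$ equals $z^+$ or $z^-$ according to the side of the
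bisecting hyperplane, except where $g\le\ell_y$ for some atom $y\ne z$ of
$\mu$. We show that this exceptional set has mass $O(m^3)$. For $y=b$, we have
on the slab
\[
g-\ell_b\ge(|b-z|-m)(t+w-x_1)-2m|s|.
\]
So $g\le\ell_b$ only in a layer of thickness $O(m|s|)=O(m^3)$. The atom $a$ is
symmetric. For any other $y$, the exceptional points satisfy
$0\le\ell_z-\ell_y\le2mw$. By \eqref{eq:trans} they have measure $O(mw)$ in
each slice, hence volume $O(mw^2)=O(m^3)$.

It follows that $\|T-T^\rho_\mu\|^2_{L^2(\rho)}\lesssim m^3$ and
$\|T_\#\rho-\nu\|_{\mathrm{TV}}\lesssim m^3$. By Lemma~\ref{lem:BK}, the second
estimate gives $\|T-T^\rho_\nu\|^2_{L^2(\rho)}\lesssim m^3$. The triangle
inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main} (Independence)}
Take $\mu_0$ and the points $z_j$ from Proposition~\ref{prop:cross}, and let
$f_j$ be a unit vector parallel to $c'_j-c_j$. For small $m_1,\dots,m_k>0$, set
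\[
\mu^0=\Big(1-\sum_jm_j\Big)\mu_0+\sum_jm_j\delta_{z_j}.
\]
Obtain $\mu^j$ from $\mu^{j-1}$ by replacing the atom $z_j$ by the two atoms
$z_j\pm m_jf_j$, each of mass $m_j/2$.

Proposition~\ref{prop:plate} applies to the pair $\mu^{j-1},\mu^j$, with $E$ a
small closed neighborhood of $\{z_l\mid l\ne j\}$. For $\rho_j$ we use the
atoms $a_j,b_j$ and the transverse case. For $\rho_i$ with $i\ne j$ we use
$c_j,c'_j$ and the parallel case. Put $\Sigma=\sum_jm_j^{3/2}$. The triangle
inequality gives a constant $C\ge1$ such that, for all $i$,
\begin{equation}\label{eq:sum}
\W_2(\mu^0,\mu^k)\le\Sigma,\qquad
\frac{\sqrt{m_i}}{C}-C\Sigma\le\W_{2,\rho_i}(\mu^0,\mu^k)
\le C\sqrt{m_i}+C\Sigma .
\end{equation}

It remains to reach the prescribed values exactly. Let
$u_j=(t_j^2-\eps^2)^{1/2}$, so that $u_j\ge(\kappa^2-1)^{1/2}\eps$. Let
$m=(m_j)$ range over the box
\[
\frac{u_j}{2C}\le\sqrt{m_j}\le3Cu_j\qquad(1\le j\le k).
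\]
The hypothesis on the $t_j$ forces $\eps\le t_j\le c^{3/2}$, and on the box
$\Sigma\le k(3Cc)^3\eps$. If $c$ is small enough, then \eqref{eq:sum} is valid
on the whole box, and
\[
C\Sigma\le\min\big(\eps,\tfrac12u_1,\dots,\tfrac12u_k\big).
\]
The functions
\[
\Delta_i(m)=\W_{2,\rho_i}(\mu^0,\mu^k)^2-\W_2(\mu^0,\mu^k)^2
\]
are continuous by Lemma~\ref{lem:cont}. By \eqref{eq:sum}, we have
$\Delta_i\le u_i^2$ on the face of the box where $m_i$ is smallest, and
$\Delta_i\ge u_i^2$ on the opposite face. The Poincaré--Miranda theorem gives a
point $m$ at which $\Delta_i(m)=u_i^2$ for all $i$.

For this $m$, let $\mu=\mu^0$, and let $\nu$ be the translate of $\mu^k$ by a
vector $v$ with $|v|^2=\eps^2-\W_2(\mu^0,\mu^k)^2$. Since $\mu^0$ and $\mu^k$
have the same mean, the translation adds exactly $|v|^2$ to each of the $k+1$
squared distances. Hence $\W_2(\mu,\nu)=\eps$ and
$\W_{2,\rho_i}(\mu,\nu)^2=u_i^2+\eps^2=t_i^2$. For small $c$, both measures are
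discrete and close to $\mu_0$, so they belong to $\U$. They have at most $2k$
more atoms than $\mu_0$. \qed

\section{An example}

For simple references, the crossing can be written down directly. Let $\rho$
and $\sigma$ be uniform on $(-2,2)\times(-1,1)$ and $(-1,1)\times(-2,2)$, let
$\Y=[-2,2]^2$, and let $\mu_0$ be uniform on $\{\pm e_1,\pm e_2\}$. Up to
constants, the two potentials are
\[
\phi^\rho(x)=\max\big(|x_1|-\tfrac12,\,|x_2|\big),\qquad
\phi^\sigma(x)=\max\big(|x_1|,\,|x_2|-\tfrac12\big).
\]
The atoms $\pm e_2$ are $\rho$-adjacent, the atoms $\pm e_1$ are
$\sigma$-adjacent, and the two segments cross at the origin. Consider
\[
\mu=(1-m)\mu_0+m\delta_0,\qquad
\nu=(1-m)\mu_0+\tfrac m2(\delta_{me_2}+\delta_{-me_2}).
\]
For small $m$ we have $\W_2(\mu,\nu)=m^{3/2}$, and
Proposition~\ref{prop:plate} gives
\[
\W_{2,\rho}(\mu,\nu)\asymp m^{3/2},\qquad
\W_{2,\sigma}(\mu,\nu)\asymp m^{1/2}.
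\]
Splitting the central atom along $e_1$ instead exchanges these two rates.

\section{Conclusion}

The bi-Hölder inequality of Mérigot, Delalande and Chazal, taken with the
exponent $\frac13$, describes up to constants all the values that the distances
induced by finitely many non-homothetic log-concave references can take
together. Its exponent cannot be improved by changing the reference, by
combining finitely many references, by restricting to an open set, or by
comparing one embedding directly with another.

The proof of Theorem~\ref{th:rigid} is by contradiction, so it gives no
explicit values for $c$ and $N$. We do not know how they depend on the distance
of the references from being homothetic, or whether the theorem holds for
references with disconnected support.

\appendix
\section{Remaining proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
The potentials $\phi_n$ are uniformly Lipschitz. If a subsequence converges
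locally uniformly, then its gradients converge a.e., and the gradient of the
limit pushes $\rho$ onto $\mu$. By uniqueness the limit is $\phi$. So
$\phi_n\to\phi$ locally uniformly, and the maps converge in $L^2(\rho)$ by
dominated convergence.

If points $x_n\in V^n_{y_n}$ converge to $x\in\Omega$ along a subsequence, then
$x\in V_y$ and $\ell^n_{y_n}\to\ell_y$ along that subsequence. This gives (i).
For (ii), let $K\subset\Omega$ be a compact convex neighborhood of $V_y$. The
minimum of $\phi-\sca{\cdot}{y}$ over $\partial K$ exceeds its minimum over
$K$. The same holds for $\phi_n-\sca{\cdot}{y_n}$ when $n$ is large. By
convexity, this function has minimizers, and they all lie in $K$. In both cases
of (iii), the cells $V^n_{y_n}$ meet a fixed compact subset of $\Omega$, so the
observation used for (i) applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
(i) The hyperplane has the form $\{\sca{\omega}{x}=s_\tau\}$. By the
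convergence of the maps, the union of the cells of $y^\pm$ converges to $V_y$
in $\rho$-measure. So $\rho[y](\sca{\omega}{x}\le s_\tau)\to m^-$. Since $V_y$
is convex, this distribution function is continuous, and it is strictly
increasing wherever it is strictly between $0$ and $\mu(\{y\})$. Hence
$s_\tau\to s$. Near an interior point of $V_y$ on the limiting hyperplane, only
$y^\pm$ can be active, so they are adjacent.

(ii) Take a ball centered on the facet, on whose closure only $a$ and $b$ are
active. For small $\eta$, Lemma~\ref{lem:cont}(i) shows that each atom of
$\mu'$ active in this ball is within $\eta$ of $a$ or of $b$. By the
convergence of the maps, both kinds have positive mass there. The chain of
adjacencies described in \S\ref{sec:not} contains a pair with one atom of each
kind.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:BK}]
Let $\ell_y$ and $\ell_y+v_y$ be the two affine functions with slope $y$. For
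a.e.\ $x$, if $T(x)=y$ and $T'(x)=y'\ne y$, then $v_{y'}>v_y$. Put
$A_y=\{y'\mid v_{y'}>v_y\}$. Up to null sets, $\{T\in A_y\}$ is contained in
$\{T'\in A_y\}$, and the difference contains $\{T=y,\ T'\ne y\}$. This
difference has mass at most $\|T_\#\rho-T'_\#\rho\|_{\mathrm{TV}}$. It remains
to sum over $y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Theorem~\ref{th:known} gives
$\W_{2,\sigma}\le C\W_2^{1/3}\le C\W_{2,\rho}^{1/3}$. For the lower bound,
apply Theorem~\ref{th:main} to $(\rho,\sigma)$ with $\kappa=2$, $t_1=2\eps$ and
$t_2=c\,\eps^{1/3}$, and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
For $n\ge2$ and $\beta\in(\mathbb{Q}\cap(\frac13,1))^n$, let $G_{n,\beta}$ be
the set of $\mu$ for which some $\nu$ satisfies
\[
0<\W_2(\mu,\nu)<\frac1n,\qquad
\left|\frac{\log\W_{2,\rho_j}(\mu,\nu)}{\log\W_2(\mu,\nu)}-\beta_j\right|
<\frac1n\quad(1\le j\le n).
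\]
This set is open by Lemma~\ref{lem:cont}. It is dense by
Theorem~\ref{th:main}, applied with $t_j=\eps^{\beta_j}$ and $\eps$ small. By
Baire's theorem, the intersection of these countably many sets is a dense
$G_\delta$. Given $\mu$ in this intersection, choose for each $n$ a vector
$\beta$ with $|\beta_j-\alpha_j|<1/n$ for $j\le n$, and let $\nu_n$ be a
corresponding measure $\nu$.
\end{proof}

\end{document}
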